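# ATTAINABLE DRIFT PROFILES AND OPTIMAL CONCENTRATION AFTER STABLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistic chosen from a sample can lie far from its mean on fresh data. The posterior drift profile bounds this error through the worst log-Lipschitz tilt of the data law. That tilt may be extremely rare, and the resulting bound is infinite for every law without an exponential moment. We introduce the *attainable drift profile* $B(\eta)$, the largest mean error that an $\eta$-stable procedure can produce. For every law with a finite first moment on a Polish space, we prove that the error at confidence $1-\beta$ is at most $B((2+\kappa)\eta)$ plus $27/\kappa$ times the concentration radius without selection. Both $B(\eta)$ and that radius are lower bounds, and the factor two cannot be reduced. For product laws we remove this factor and determine the exact limiting bias and the exact large-deviation exponent. Independent real observations with variance $\sigma^2$ incur a bias of at most $\eta\sigma^2$ each, however heavy their tails. When each observation is supported on an interval, Laplace noise is exactly the worst case.

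## 1 INTRODUCTION

An analyst who tunes a model on a validation set reports a score that the same set helped to choose. Stability of the tuning procedure limits the resulting optimism (Dwork et al., 2015; Bassily et al., 2016; Jung et al., 2020). To attach a confidence interval to the score, one needs to know how large the error can be under a given data law and a given level of stability.

Let $X\sim P$ be the dataset and let $d$ be a distance between datasets. A transcript $\Pi$ is *$\eta$-stable* if its log-likelihood is $\eta$-Lipschitz in the data. This is the likelihood form of pure metric privacy (Chatzikokolakis et al., 2013). The transcript selects a 1-Lipschitz statistic, whose *error* $S$ is its value at $X$ minus its mean on fresh data.

Our starting point is the work of Anonymous (n.d.), which we call PDP. It defines the posterior drift profile $\Theta(\eta)$ as the largest Wasserstein distance between $P$ and a tilt of $P$ by an $\eta$-Lipschitz score. Its main results are that $\Theta$ tensorizes and that

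$$\log \mathbb E[e^{\lambda S}\mid \Pi]\le\int_0^\lambda\Theta(\eta+u)\,du. \tag{1}$$

The resulting confidence radius is never smaller than $\Theta(\eta)$. This quantity is infinite for Student and Pareto data at every $\eta>0$, and for Gamma data once $\eta$ reaches the rate.

The posteriors of an actual procedure must average to $P$, a constraint that $\Theta$ ignores. We therefore study

$$B(\eta)=\sup\{\mathbb E S:\ \Pi\text{ is }\eta\text{-stable}\},$$

which is always finite. Although it records only a mean, we show that it accounts for the cost of selection at every confidence level.

### 1.1 Main results and contributions

**The optimal radius for every data law.** Let $R(\eta,\beta)$ be the largest possible average of $S$ over its worst $\beta$-fraction of outcomes. In particular, $\mathbb P[S>R(\eta,\beta)]\le\beta$. Let $r(\beta)$ be the same quantity for statistics fixed in advance. For $\beta\le1/2$ and $0<\kappa\le1$, Theorem 2 gives

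$$\max\{B(\eta),r(\beta)\}\ \le\ R(\eta,\beta)\ \le\ B\big((2+\kappa)\eta\big)+\frac{27}{\kappa}\,r(\beta). \tag{2}$$

The only assumption on $P$ is a finite first moment. If $2+\kappa$ is replaced by a number below two, the upper bound fails even after multiplication by an arbitrary constant (Theorem 3).

**Conditional guarantees from one statistic.** The upper bound comes from a single Lipschitz statistic that dominates every selected statistic under every admissible posterior (Theorem 1). Allowing such a data-dependent threshold also extends (1) to a family of profiles. This family starts at $\Theta$ and decreases to $B$ (Theorem 4 and Proposition 1).

**Exact answers for product laws.** Every profile in the family tensorizes exactly (Theorem 5). For $n$ i.i.d. records, $R/n$ converges to the one-record value of $B(\eta)$ (Corollary 2). We also find the exact tail exponent, for which (1) gives only a lower estimate (Theorem 6). Section 6 treats heavy-tailed, Gamma, and Bernoulli data. Appendix E compares the results with earlier work and identifies the ideas we borrow.

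## 2 ATTAINABLE DRIFT PROFILES

Fix a law $P$ with finite first moment on a Polish metric space $(\Omega,d)$. We take $\Omega$ to be the support of $P$ and exclude the trivial case of a point mass. With $X'$ an independent copy of $X$, put

$$\rho(x)=\mathbb E\,d(x,X'),\qquad \bar d=\mathbb E\,d(X,X'),\qquad \mathcal F=\{f:\operatorname{Lip}(f)\le1,\ \mathbb E_Pf=0\}.$$

Every $f\in\mathcal F$ satisfies $|f|\le\rho$. Under pointwise convergence, $\mathcal F$ is therefore convex, compact, and metrizable. If $Q$ has finite first moment, then $f\mapsto\mathbb E_Qf$ is continuous, and Kantorovich–Rubinstein duality reads $W_1(Q,P)=\max_{f\in\mathcal F}\mathbb E_Qf$.

Call a positive function $k$ *$\eta$-regular* if $\log k$ is $\eta$-Lipschitz. Sums and convergent integrals of $\eta$-regular functions are $\eta$-regular. Let $\mathcal T_\eta$ be the set of probability laws with finite first moment and an $\eta$-regular density relative to $P$. Thus $\Theta(\eta)=\sup_{Q\in\mathcal T_\eta}W_1(Q,P)$.

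An $\eta$-stable transcript has jointly measurable likelihoods $p(\pi\mid x)$, relative to a $\sigma$-finite measure, that are $\eta$-regular in $x$. Its posterior $Q_\pi$ then lies in $\mathcal T_\eta$ almost surely. An *$\eta$-stable selection* consists of such a transcript and a measurable map $\pi\mapsto f_\pi\in\mathcal F$. Its error is $S=f_\Pi(X)$. Other Lipschitz statistics reduce to this case by centering and scaling.

We measure tails by the conditional value at risk (Rockafellar & Uryasev, 2000),

$$\operatorname{CVaR}_\beta(Y)=\sup\{\mathbb E[ZY]:0\le Z\le1/\beta,\ \mathbb EZ=1\}.$$

It is subadditive, positively homogeneous, and at least $\mathbb EY$. Write $L_\beta=\log(1/\beta)$. Testing against a normalized indicator and applying Jensen's inequality give, respectively,

$$\mathbb P[Y>\operatorname{CVaR}_\beta(Y)]\le\beta,\qquad \operatorname{CVaR}_\beta(Y)\le\frac{\log\mathbb Ee^{\lambda Y}+L_\beta}{\lambda}\quad(\lambda>0). \tag{3}$$

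**Definition 1** (Attainable profile and radii)**.** *With the first two suprema taken over $\eta$-stable selections, set*

$$B(\eta)=\sup\mathbb ES,\qquad R(\eta,\beta)=\sup\operatorname{CVaR}_\beta(S),\qquad r(\beta)=\sup_{f\in\mathcal F}\operatorname{CVaR}_\beta(f(X)).$$

We have $B(\eta)\le\bar d$, and $0<r(\beta)\le\bar d/\beta$ for $\beta<1$. Choosing $f_\pi$ from a countable dense subset of $\mathcal F$ shows that $B(\eta)=\sup_\Pi\mathbb E\,W_1(Q_\Pi,P)\le\Theta(\eta)$.

Two elementary tools will be used repeatedly. The first is a version of the classical alternative for convex inequalities (Fan et al., 1957).

**Lemma 1** (Common solutions)**.** *Let $\Phi$ be a family of lower semicontinuous convex functions from a compact convex set $K$ to $(-\infty,\infty]$. Suppose every finite convex combination of members of $\Phi$, with positive weights, is nonpositive somewhere on $K$. Then all members of $\Phi$ are nonpositive at a common point.*

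*Proof.* By compactness it suffices to solve $\phi_1,\dots,\phi_m\le\varepsilon$ for a finite subfamily and $\varepsilon>0$. The set $\{y\in\mathbb R^m:\exists h\in K\ \forall j,\ \phi_j(h)\le y_j\}$ is nonempty, convex, and upward closed. If it omits $(\varepsilon,\dots,\varepsilon)$, separation gives a probability vector $p$ with $\sum_jp_j\phi_j\ge\varepsilon$ wherever all $\phi_j$ are finite. Each $\phi_j$ is bounded below. Moving $p$ slightly toward the uniform vector therefore gives positive weights whose combination is at least $\varepsilon/2$ on all of $K$, a contradiction. □

A *partial selection* is a finite family $(k_j,f_j)$ with $k_j$ $\eta$-regular, $f_j\in\mathcal F$, and $\sum_jk_j\le1$ on $\Omega$.

**Lemma 2** (Completion)**.** *For every partial selection, some $\eta$-stable selection outputs $j$ with likelihood $k_j/2$ and then selects $f_j$.*

*Proof.* Add one output with likelihood $1-\frac12\sum_jk_j$ and statistic zero. This likelihood is $\eta$-regular because $s\mapsto\log(1-e^s/2)$ is 1-Lipschitz for $s\le0$. □

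## 3 ONE STATISTIC DOMINATES EVERY SELECTION

For $\theta>0$, define the largest expected soft maximum

$$M(\theta)=\sup\ \mathbb E_P\,\frac1\theta\log\sum_jp_je^{\theta f_j}, \tag{4}$$

where the supremum is over finite lists $f_j\in\mathcal F$ and positive probability vectors $p$.

**Theorem 1** (Domination)**.** *Let $\eta\ge0$, $\lambda>0$, and $\ell=1+\eta/\lambda$. There is an $\ell$-Lipschitz function $h$ such that*

$$\mathbb E_Ph\le\min\{B(2\eta+2\lambda),\ \ell M(\eta+\lambda)\} \tag{5}$$

*and*

$$\mathbb E_Qe^{\lambda(f-h)}\le1\qquad\text{for all }Q\in\mathcal T_\eta,\ f\in\mathcal F. \tag{6}$$

*Proof.* Let $c$ be the minimum in (5). On $K=c+\ell\mathcal F$, the functions $h\mapsto\mathbb E_Qe^{\lambda(f-h)}-1$ are convex. They are lower semicontinuous by Fatou's lemma. We verify the hypothesis of Lemma 1.

Take finitely many $Q_j=q_jP\in\mathcal T_\eta$ and $f_j\in\mathcal F$, with positive weights $p_j$ summing to one. Put

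$$h_0=\frac1\lambda\log\sum_jp_jq_je^{\lambda f_j},\qquad w=\sum_jp_jq_j.$$

Then $h_0$ is $\ell$-Lipschitz and $\sum_jp_j\mathbb E_{Q_j}e^{\lambda(f_j-h_0)}=1$. It suffices to show $\mathbb E_Ph_0\le c$, since adding a nonnegative constant then moves $h_0$ into $K$.

The functions $k_j=p_jq_je^{\lambda(f_j-h_0)}$ sum to one and are $(2\eta+2\lambda)$-regular. They are therefore the likelihoods of an actual selection. At each point, Jensen's inequality gives

$$\lambda\Big(h_0-\sum_jk_jf_j\Big)\le\log\sum_jk_je^{\lambda(h_0-f_j)}=\log w.$$

Since $\mathbb E_P\log w\le\log\mathbb E_Pw=0$, we obtain

$$\mathbb E_Ph_0\le\mathbb E_P\sum_jk_jf_j\le B(2\eta+2\lambda). \tag{7}$$

For the other bound, use $\mathbb E_P\log q_j\le0$. It gives $\log q_j+\lambda f_j\le(\eta+\lambda)\tilde f_j$ for some $\tilde f_j\in\mathcal F$. Hence $\mathbb E_Ph_0\le\ell M(\eta+\lambda)$. □

For any $\eta$-stable selection, conditioning on the transcript turns (6) into $\mathbb Ee^{\lambda(S-h(X))}\le1$. By (3) and subadditivity,

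$$R(\eta,\beta)\le\mathbb E_Ph+\ell\,r(\beta)+L_\beta/\lambda. \tag{8}$$

## 4 THE OPTIMAL RADIUS: CONCENTRATION AND TRANSFER

When $\eta$ is small, the last term of (8) forces $\lambda$ to be much larger than $\eta$. The next lemma shows that such a choice costs only a multiple of $r(\beta)$. It needs no exponential moments, because a maximum of Lipschitz functions is again Lipschitz and can be estimated in stages.

**Lemma 3** (Soft maxima)**.** *For $0<\beta\le1/2$,*

$$M\Big(\frac{L_\beta}{6r(\beta)}\Big)\le6r(\beta).$$

*Proof.* Write $r=r(\beta)$, $N=\lceil1/\beta\rceil$, and $\tau=3r/L_\beta$.

**Step 1: at most $N$ functions.** Let $c=\beta/(1-\beta)\le1$. For an event $A$ of probability $p$, the variable $Z=1+(\mathbf 1_A-p)/\max\{p,c\}$ has mean one and lies in $[0,1/\beta]$. Thus $\mathbb E_P[f\mathbf 1_A]\le r\max\{p,c\}$ for $f\in\mathcal F$.

Given $f_1,\dots,f_N\in\mathcal F$, partition $\Omega$ into sets $A_j$ according to the maximizing index. A convex function on the simplex is largest at a vertex, so

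$$\mathbb E_P\max_jf_j\le r\sum_j\max\{P(A_j),c\}\le r\big(1+(N-1)c\big)\le3r.$$

Consequently $\mathbb E_P\max_jh_j\le\max_j\mathbb E_Ph_j+3r$ for any family of at most $N$ functions that are 1-Lipschitz.

**Step 2: any finite family.** For 1-Lipschitz functions $h_j$, define probabilities $v_j\propto\exp(\mathbb E_Ph_j/\tau)$ and integers $n_j=\lceil\log(1/v_j)/L_\beta\rceil$. Then $\sum_jN^{-n_j}\le1$. By Kraft's theorem (Cover & Thomas, 2006, Section 5.2), there is a rooted tree with at most $N$ children per node and with leaf $j$ at depth $n_j$. Assign to each node the maximum of the functions below it. Applying Step 1 from the leaves to the root gives

$$\mathbb E_P\max_jh_j\le\max_j(\mathbb E_Ph_j+3rn_j)\le3r+\tau\log\sum_je^{\mathbb E_Ph_j/\tau}. \tag{9}$$

**Step 3: random offsets.** Set $\theta=1/(2\tau)=L_\beta/(6r)$ and $F=\theta^{-1}\log\sum_jp_je^{\theta f_j}$. Let $T_j$ be independent exponential variables with rates $p_j$. Their minimum $T$ has rate one; put $\gamma=-\mathbb E\log T$.

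For fixed $x$, the variable $\min_jT_je^{-\theta f_j(x)}$ is exponential with rate $e^{\theta F(x)}$. Therefore $\max_j(f_j(x)-2\tau\log T_j)$ has mean $F(x)+2\tau\gamma$. Apply (9) conditionally on the $T_j$ to get

$$\mathbb E_PF+2\tau\gamma\le3r+\tau\,\mathbb E\log\sum_jT_j^{-2}.$$

Given $T$ and the minimizing index, every other $T_j$ has density at most $p_j$ on $(T,\infty)$. The conditional mean of $\sum_jT_j^{-2}$ is thus at most $T^{-2}(1+T)$. Two applications of Jensen's inequality bound the last expectation by $2\gamma+\log2$. Hence $\mathbb E_PF\le3r+\tau\log2\le6r$. □

**Theorem 2** (Optimal radius after stable selection)**.** *For $\eta\ge0$, $0<\beta\le1/2$, and $0<\kappa\le1$,*

$$\max\{B(\eta),r(\beta)\}\le R(\eta,\beta)\le R^*:=B\big((2+\kappa)\eta\big)+\frac{27}{\kappa}r(\beta).$$

*Moreover, there is a Lipschitz function $U$, depending only on $(P,d,\eta,\beta,\kappa)$, such that $\operatorname{CVaR}_\beta(U(X))\le R^*$ and*

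$$Q[f>U]\le\beta\qquad\text{for all }Q\in\mathcal T_\eta,\ f\in\mathcal F. \tag{10}$$

*If $\eta\le\eta_0:=L_\beta/(12r(\beta))$, both upper bounds hold with $26r(\beta)$ in place of $R^*$.*

*Proof.* The lower bound holds because CVaR is at least the mean and a constant transcript is stable. Write $r=r(\beta)$.

If $\eta>\eta_0$, apply Theorem 1 with $\lambda=\kappa\eta/2$. The right side of (8) is at most

$$B((2+\kappa)\eta)+(1+2/\kappa)r+24r/\kappa\le R^*.$$

If $\eta\le\eta_0$, use $\mathcal T_\eta\subseteq\mathcal T_{\eta_0}$ and apply Theorem 1 at level $\eta_0$ with $\lambda=\eta_0$. Lemma 3 gives $\mathbb E_Ph\le2M(2\eta_0)\le12r$. The right side of (8) is then at most $12r+2r+12r=26r$.

In either case take $U=h+L_\beta/\lambda$. Its CVaR is at most the right side of (8), and Markov's inequality turns (6) into (10). □

**Interpretation.** Taking $\kappa=1$ gives

$$R(\eta,\beta)\le B(3\eta)+27r(\beta)\le28R(3\eta,\beta).$$

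Up to these constants, the confidence level enters only through statistics fixed in advance, and stability enters only through a mean. Equation (10) gives validity conditional on almost every transcript. The threshold $U$ depends on the data, which is what allows it to be typically much smaller than $\Theta(\eta)$.

**Corollary 1** (Transfer without range or tail restrictions)**.** *Let an $\eta$-stable transcript measurably determine queries $q_1,\dots,q_k$, Lipschitz bounds $c_j>0$ for them, and answers $a_j$. Write $\mu_j=\mathbb E_Pq_j$. If $\mathbb P[\max_j|a_j-q_j(X)|>\alpha]\le\delta$, then*

$$\mathbb P[\exists j:\ |a_j-\mu_j|>\alpha+c_jR^*]\le\delta+\beta.$$

*Proof.* As in PDP (Corollary 2), choose the first violating index $j$. Select $\operatorname{sign}(a_j-\mu_j)(q_j-\mu_j)/c_j$, or zero if there is no violation. A violation together with sample accuracy forces $S>R^*$, which has probability at most $\beta$. □

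**Theorem 3** (The factor two is necessary)**.** *For every $c\in[0,2)$ and $C<\infty$, there are a finite metric space with the uniform law, a level $\eta>0$, and $\beta\in(0,1/2]$ such that*

$$R(\eta,\beta)>C\big(B(c\eta)+r(\beta)\big).$$

*Proof idea (full proof in Appendix A).* Use the vertices and edges of a sparse expander as data points. An $\eta$-stable procedure locates the data with a small fixed probability. Local sparsity keeps the probability of doing so small at every level $c\eta$ with $c<2$, while the spectral gap keeps $r(\beta)$ bounded.

## 5 INTEGRATING DRIFT AGAINST AN ENVELOPE

To remove the factor two for product laws, we connect $\Theta$ to $B$ through intermediate profiles.

**Definition 2** (Envelope profiles)**.** *For $\ell\ge0$, an $\ell$-envelope at level $\eta$ is an $\ell$-Lipschitz function $h$ with $W_1(Q,P)\le\mathbb E_Qh$ for every $Q\in\mathcal T_\eta$. Let $\Theta^\ell(\eta)$ be the infimum of $\mathbb E_Ph$ over these functions, with $\inf\varnothing=\infty$.*

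Constant envelopes give $\Theta^0=\Theta$. The function $\rho$ is an envelope at every level, so $\Theta^\ell\le\bar d$ for $\ell\ge1$. Averaging the envelope inequality over a transcript gives $B\le\Theta^\ell$.

**Lemma 4** (Dual formula)**.** *With the supremum over finite mixtures of laws $Q_j\in\mathcal T_\eta$,*

$$\Theta^\ell(\eta)=\sup\Big\{\sum_jp_jW_1(Q_j,P)-\ell\,W_1\Big(\sum_jp_jQ_j,\,P\Big)\Big\}. \tag{11}$$

*An optimal envelope exists whenever this value is finite.*

*Proof.* Write $\mu=\sum_jp_jQ_j$. Any envelope satisfies $\sum_jp_jW_1(Q_j,P)\le\mathbb E_\mu h\le\mathbb E_Ph+\ell W_1(\mu,P)$. Conversely, suppose the supremum $c$ is finite. Apply Lemma 1 on $c+\ell\mathcal F$ to the functions $h\mapsto W_1(Q,P)-\mathbb E_Qh$. Its hypothesis holds because the maximum of $\mathbb E_\mu h$ on this set is $c+\ell W_1(\mu,P)$. □

**Theorem 4** (Concentration by integrating an envelope profile)**.** *Let $\ell,\eta\ge0$ and $\lambda>0$, and suppose that*

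$$\Psi^\ell_\eta(\lambda):=\int_0^\lambda\Theta^\ell\big(\eta+(1+\ell)u\big)\,du<\infty.$$

*Then some $h\in\ell\mathcal F$ satisfies $\log\mathbb E_Qe^{\lambda(f-h)}\le\Psi^\ell_\eta(\lambda)$ for all $Q\in\mathcal T_\eta$ and $f\in\mathcal F$. Consequently,*

$$R(\eta,\beta)\le\frac{\Psi^\ell_\eta(\lambda)+L_\beta}{\lambda}+\ell\,r(\beta). \tag{12}$$

*Proof.* Fix $m\ge2$ and put $s=\lambda/m$. For $1\le i<m$, take an optimal envelope $h_i$ at level $\eta_i=\eta+(1+\ell)is$. Monotonicity of the profile shows that these exist and that $s\sum_{i<m}\mathbb E_Ph_i\le\Psi^\ell_\eta(\lambda)$.

Given $Q$, $f$, and $A>0$, let $y_i=\min\{f-h_i,A\}$. Define $Q_0=Q$ and $Q_i\propto e^{sy_i}Q_{i-1}$. Each $y_i$ is $(1+\ell)$-Lipschitz and bounded above, so $Q_i\in\mathcal T_{\eta_i}$. The envelope property gives $\mathbb E_{Q_i}y_i\le0$. Since $e^z-1\le ze^z$, it follows that $\mathbb E_{Q_{i-1}}e^{sy_i}\le1$.

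Multiply these inequalities and let $A\to\infty$. With $h^{(m)}=m^{-1}\sum_{i<m}(h_i-\mathbb E_Ph_i)\in\ell\mathcal F$, monotone convergence gives

$$\log\mathbb E_Q\exp\Big(\lambda\big((1-1/m)f-h^{(m)}\big)\Big)\le\Psi^\ell_\eta(\lambda).$$

The functions $h^{(m)}$ do not depend on $Q$ or $f$. Let $h$ be a subsequential limit and apply Fatou's lemma. The bound (12) follows in the same way as (8). □

The case $\ell=0$ is the concentration theorem of PDP (Theorem 2). For $\ell\ge1$ the finiteness hypothesis always holds. As $\ell$ grows, the bias term decreases to its smallest possible value.

**Proposition 1** (Envelope profiles converge to the attainable profile)**.** *If $\ell_m\to\infty$ and $\eta_m$ is nonincreasing with limit $\eta$, then $\Theta^{\ell_m}(\eta_m)\to B(\eta)$.*

*Proof idea (full proof in Appendix B).* The penalty in (11) forces nearly optimal mixtures to approach $P$. A compactness argument on their scores then produces an actual $\eta$-stable transcript with at least the limiting drift.

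## 6 COMPUTING PROFILES: EXACT BIAS AND EXACT EXPONENTS

Let $P=\bigotimes_{i=1}^nP_i$ and $d=\sum_id_i$, with any coordinate weights absorbed into the $d_i$. For i.i.d. data, a subscript on $B$, $R$, or $r$ gives the number of records. Table 1 collects one-record values.

Table 1: Worst-tilt and attainable profiles under $|x-y|$. The Gamma law has shape $\alpha$ and rate $b$; its profile $\Theta$ is from PDP (Proposition 4).

| Law and level | $\Theta(\eta)$ | $B(\eta)$ |
|---|---|---|
| Bernoulli$(p)$, $p<1/2$, $e^\eta=(1-p)/p$ | $\ge1/2-p$ | $\le2p$ |
| Gamma, $\eta<b$ | $\alpha\eta/(b(b-\eta))$ | $\le\alpha\eta/b^2$ |
| Gamma, $\eta\ge b$ | $\infty$ | $\le\min\{\alpha\eta/b^2,\bar d\}$ |
| Variance $\sigma^2$, no exponential moment, $\eta>0$ | $\infty$ | $\le\eta\sigma^2$, sharp as $\eta\downarrow0$ |

### 6.1 Exact tensorization and the limiting bias

**Theorem 5** (Tensorization of every envelope profile)**.** *For all $\ell,\eta\ge0$,*

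$$\Theta^\ell_P(\eta)=\sum_i\Theta^\ell_{P_i}(\eta),\qquad B_P(\eta)=\sum_iB_{P_i}(\eta).$$

*Proof.* The upper bound adapts the averaging argument of PDP (Theorem 3), which is the case $\ell=0$. Let $h_i$ be coordinate envelopes, $Q\in\mathcal T_\eta$, and $f\in\mathcal F$. Write $f=\sum_iD_i$, where $D_i=\mathbb E_P[f\mid x_{\le i}]-\mathbb E_P[f\mid x_{<i}]$. For each prefix, $D_i$ is 1-Lipschitz and $P_i$-centered in $x_i$.

Under $Q$, the conditional density of $X_i$ given $X_{<i}$ is proportional to an integral of $\eta$-regular functions. Almost surely it is therefore $\eta$-regular, and the conditional law has finite first moment. The envelope property gives $\mathbb E_QD_i\le\mathbb E_Qh_i(X_i)$. Hence $\sum_ih_i(x_i)$ is an $\ell$-envelope for $P$.

For the lower bound, insert products of coordinate mixtures in (11). Under a sum metric, the distance $W_1$ between product laws is the sum of the coordinate distances. Both terms of (11) therefore add. Finally, let $\ell\to\infty$ and apply Proposition 1 to obtain the identity for $B$. □

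**Corollary 2** (Exact limiting bias)**.** *For i.i.d. records with finite first moment and every $\beta\in(0,1)$,*

$$\lim_{n\to\infty}R_n(\eta,\beta)/n=B_1(\eta).$$

*The supremum of $\mathbb P[S>nt]$ over $\eta$-stable selections tends to zero if $t>B_1(\eta)$, and to one if $t<B_1(\eta)$.*

*Proof.* Fix a point $o$ and replace by $o$ each record at distance more than $A$ from it. The Efron–Stein inequality for the truncated records gives, for $f\in\mathcal F$,

$$\mathbb E_P|f|\le2n\,\mathbb E\big[d_1(o,X_1)\mathbf 1\{d_1(o,X_1)>A\}\big]+A\sqrt{2n}.$$

Hence $r_n(\beta)=o(n)$. By (12) and Theorem 5,

$$\limsup_nR_n(\eta,\beta)/n\le\Theta_{P_1}^\ell\big(\eta+(1+\ell)\lambda\big).$$

Take $\lambda=1/(\ell(1+\ell))$, let $\ell\to\infty$, and use Proposition 1. The reverse inequality is $R_n\ge B_n=nB_1$.

The claim for $t>B_1(\eta)$ now follows from (3), since $\beta$ is arbitrary. For $t<B_1(\eta)$, run a one-record selection with mean error above $t$ independently on each record. Sum the selected statistics and apply the law of large numbers. □

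### 6.2 The exact tail exponent

Fix $\eta$. For $\lambda\ge0$, define

$$\Lambda_P(\lambda)=\log\sup\sum_j\mathbb E_P[k_je^{\lambda f_j}],$$

where the supremum is over partial selections.

**Theorem 6** (Optimal exponential moments)**.**

*(a) For every law $P$, we have $\Lambda_P\le\Psi^0_\eta$ and*

$$\tfrac12e^{\Lambda_P(\lambda)}\le\sup\mathbb Ee^{\lambda S}\le e^{\Lambda_P(\lambda)},$$

*with the supremum over $\eta$-stable selections.*

*(b) For a product law, $\Lambda_P=\sum_i\Lambda_{P_i}$.*

*(c) For i.i.d. records, let $I(t)=\sup_{\lambda\ge0}\{\lambda t-\Lambda_{P_1}(\lambda)\}$. Every $\eta$-stable selection satisfies $\mathbb P[S\ge nt]\le e^{-nI(t)}$. If $I(t')<\infty$ for some $t'>t$, then*

$$\lim_{n\to\infty}-\frac1n\log\sup\mathbb P[S\ge nt]=I(t).$$

*Proof idea (full proof in Appendix C).* Lemma 1 supplies an averaging operation that eliminates one record while preserving regularity. Products of partial selections attain the resulting bound. Completion costs a factor two once for the whole dataset, so it does not affect the exponent.

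### 6.3 Heavy tails, Gamma data, and Bernoulli data

**Proposition 2** (An explicit envelope)**.** *For a law on any Polish metric space, put*

$$D(\eta)=\mathbb E\big[d(X,X')\tanh(\eta\,d(X,X')/2)\big],\qquad\sigma^2=\tfrac12\mathbb E\,d(X,X')^2.$$

*Then $B(\eta)\le\Theta^{6/5}(\eta)\le D(\eta)$. If $\sigma<\infty$, then $D(\eta)\le\min\{\eta\sigma^2,\bar d\}$, and $n$ independent copies satisfy*

$$R_n(\eta,\beta)\le nD(\eta)+2.1\,\sigma\sqrt{nL_\beta}+1.2\,r_n(\beta),\qquad r_n(\beta)\le\sigma\sqrt{n/\beta}. \tag{13}$$

*Proof.* An $\eta$-regular density satisfies $|q(x)-q(y)|\le\tanh(\eta d(x,y)/2)\,(q(x)+q(y))$. For $Q=qP\in\mathcal T_\eta$ and $f\in\mathcal F$, it follows that

$$\mathbb E_Qf=\tfrac12\mathbb E\big[(f(X)-f(X'))(q(X)-q(X'))\big]\le\mathbb E_Qh,$$

where $h(x)=\mathbb E[d(x,X')\tanh(\eta d(x,X')/2)]$. The derivative of $s\tanh s$ is largest where $s\tanh s=1$, and there it equals $s<6/5$. Thus $h$ is a $6/5$-envelope.

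The function $D$ vanishes at zero, is at most $\bar d$, and is $\sigma^2$-Lipschitz. For the product law, Theorem 5 gives $\Psi^{6/5}_\eta(\lambda)/\lambda\le nD(\eta)+1.1\,n\sigma^2\lambda$. Optimizing (12) proves the first part of (13). The second follows from Cauchy–Schwarz and the Efron–Stein bound $\operatorname{Var}f\le n\sigma^2$. □

**Finite variance.** On the real line, $\sigma^2$ is the variance. Every law with this variance therefore has bias at most $\eta\sigma^2$, which is the Gaussian value of $\Theta$.

The coefficient is sharp for each such law. Let $W$ be standard Laplace noise with distribution function $G$. Release $\Pi=\operatorname{sign}(X+W/\eta)$ and select $x\mapsto\Pi\cdot(x-\mathbb EX)$. The mean error is $\mathbb E[(X-X')(G(\eta X)-G(\eta X'))]$. By dominated convergence it equals $(1+o(1))\eta\sigma^2$ as $\eta\downarrow0$. In contrast, (1) shows that $\Theta(\eta)<\infty$ for some $\eta>0$ requires an exponential moment.

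**Gamma data.** For shape $\alpha$ and rate $b$ we have $\sigma^2=\alpha/b^2$. PDP (equation (41)) proves $\log\mathbb E_Pe^{\lambda f}\le n\sigma^2\lambda^2/(2(1-\lambda/b))$ for $f\in\mathcal F$ and $0\le\lambda<b$. By (3), $r_n(\beta)\le\sigma\sqrt{2nL_\beta}+L_\beta/b$. Thus, for every $\eta\ge0$,

$$\frac{R_n(\eta,\beta)}n\le\min\{\eta\sigma^2,\ \mathbb E|X_1-X_1'|\}+3.8\,\sigma\sqrt{\frac{L_\beta}n}+\frac{1.2\,L_\beta}{bn}. \tag{14}$$

The bias and fluctuation parameters in PDP diverge as $\eta\uparrow b$, and a linear tilt attains that bias and variance. In (14) the bias stays bounded and the fluctuation terms do not depend on $\eta$. The divergence therefore concerns posteriors that a stable procedure can produce only rarely.

**Bernoulli data.** Randomized response gives equality in the covariance bound above. Hence $B(\eta)=2p(1-p)\tanh(\eta/2)$. At $e^\eta=(1-p)/p$, a single tilt moves the parameter from $p$ to $1/2$. The ratio $\Theta/B$ is thus unbounded even for ordinary differential privacy on bits.

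### 6.4 Laplace noise is the worst case

**Proposition 3** (Exact profile on an interval)**.** *Suppose the support of $P$ is an interval of $\mathbb R$, with metric $|x-y|$, and let $\eta>0$. With $W$ independent standard Laplace noise,*

$$B(\eta)=\mathbb E\,W_1\big(\mathcal L(X\mid X+W/\eta),\,P\big).$$

*For a product of such laws under the $\ell_1$ metric, adding independent Laplace noise to each coordinate attains $B(\eta)$.*

*Proof idea (full proof in Appendix D).* On the line, $W_1$ is an integral of threshold comparisons. For each threshold, the best stable test can be computed from the same noisy observation.

## 7 CONNECTIONS TO ENTROPY AND TRANSPORTATION

The attainable profile also has a description that makes no reference to transcripts:

$$M(\eta/2)\le B(\eta)\le2M(2\eta)\qquad(\eta>0).$$

The first inequality is (7) at level zero, where all $q_j=1$. The second follows from Theorem 1 with $\lambda=\eta$ and Jensen's inequality. Log-moment generating functions place the expectation inside the logarithm, whereas (4) places it outside. This is why $B$ remains finite under heavy tails.

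Lemma 3 also gives an averaged transportation inequality for every law.

**Proposition 4** (An information bound from first moments)**.** *For any transcript, stable or not, and $0<\beta\le1/2$,*

$$\mathbb E\,W_1(Q_\Pi,P)\le6r(\beta)\Big(1+\frac{\mathrm I(X;\Pi)}{L_\beta}\Big),$$

*where $\mathrm I$ denotes mutual information.*

*Proof.* First take finitely many outputs, with marginal law $p$, conditional laws $K_x$, and statistics $f_j\in\mathcal F$. The entropy variational inequality gives

$$\sum_jK_x(j)f_j(x)\le\frac1\theta\log\sum_jp_je^{\theta f_j(x)}+\frac{D_{\rm KL}(K_x\|p)}\theta.$$

Average over $x$ and apply Lemma 3 with $\theta=L_\beta/(6r(\beta))$. In general, approximate $\pi\mapsto f_\pi$ pointwise by finitely valued maps into the compact metrizable set $\mathcal F$. Data processing and dominated convergence preserve the bound. □

## 8 CONCLUSION

The error of a stably selected Lipschitz statistic is governed by two quantities: the largest mean error of an actual procedure and the concentration radius without selection. This description holds for every law with a finite first moment. In general it requires doubling the stability parameter, while for i.i.d. records the limiting bias and the tail exponent are exact at the original parameter.

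All results except Proposition 4 assume pure likelihood stability. We have not optimized the constant 27, and we leave open whether (2) holds at $\kappa=0$ with a universal constant in place of $27/\kappa$.

## REFERENCES

N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8:411–436, 1998.

Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under double-blind review, n.d.

J. Awan and A. Slavković. Differentially private uniformly most powerful tests for binomial data. In *NeurIPS*, 2018.

R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. *American Mathematical Monthly*, 118(10):925–931, 2011.

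K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies*, 2013.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

P. Dworczak and A. Kolotilin. The persuasion duality. arXiv:1910.11392, 2019.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS*, 8:617–622, 1957.

N. Fernandes, A. McIver, and C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. In *LICS*, 2021.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.

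A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

N. Gozlan and C. Léonard. A large deviation approach to some transportation cost inequalities. *Probability Theory and Related Fields*, 139:235–283, 2007.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4):439–561, 2006.

J. Jiao, Y. Han, and T. Weissman. Generalizations of maximal inequalities to arbitrary selection rules. arXiv:1708.09041, 2017.

C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. In *ICML*, 2022.

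C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

K. Nissim and U. Stemmer. Concentration bounds for high sensitivity functions through differential privacy. *Journal of Privacy and Confidentiality*, 9(1), 2019.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

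D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. In *NeurIPS*, 2023.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.

H. Zhang, B. Li, W. Tian, and Q. Sun. Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727, 2026.

## A SHARPNESS OF THE FACTOR TWO

We prove Theorem 3.

**Step 1: the space.** Fix an even degree $\Delta\ge4$. There are $\alpha>0$ and arbitrarily large simple $\Delta$-regular graphs $(V,E)$, on $N$ vertices, with two properties:

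1. Every set of $u\le\alpha N$ vertices spans at most $2u$ edges.
2. The second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+1/2$, which is less than $\Delta$.

A uniformly random regular graph has the second property with probability tending to one (Friedman, 2008). The first is standard small-set expansion (Hoory et al., 2006). To check it, use the pairing model. For $u\le N/4$, the expected number of violating $u$-sets is at most

$$\binom Nu\binom{\Delta u}{2u}\Big(\frac{2u}N\Big)^{2u}\le\Big(\frac{e^3\Delta^2u}N\Big)^u.$$

For $\alpha=1/(2e^3\Delta^2)$, the sum over $1\le u\le\alpha N$ tends to zero. The pairing is simple with probability bounded away from zero, so the property passes to simple graphs.

Let $\Omega=V\cup E$, with the path metric in which each edge is at distance one from its endpoints. Let $P$ be uniform. Moving an edge to a random endpoint turns $P$ into the uniform law on $V$, and changes any $f\in\mathcal F$ by at most one. The spectral gap therefore gives $\operatorname{Var}_Pf\le s^2$, with $s$ depending only on $\Delta$. In particular $r(\beta)\le s/\sqrt\beta$. Bounded degree implies $\bar d\to\infty$ as $N\to\infty$.

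**Step 2: a rare large error.** Define $\eta$ by $e^{2\eta}=2\Delta$ and put $\beta=e^{-\eta}/8$. The sum $\sum_{v\in V}e^{-\eta d(x,v)}$ is at most $\sum_{j\ge0}\Delta^j(2\Delta)^{-j}=2$ when $x$ is a vertex. It is at most $4e^{-\eta}\le2$ when $x$ is an edge. Hence

$$k_v=\tfrac12e^{-\eta d(\cdot,v)},\qquad f_v=\rho(v)-d(\cdot,v)\qquad(v\in V)$$

is a partial selection. Complete it by Lemma 2.

Given any $x$, a vertex within distance one is output with probability at least $2\beta$. In that event $S\ge\rho(x)-2$. Chebyshev's inequality gives $P[\rho\ge\bar d-2s]\ge3/4$. Thus $S\ge\bar d-2s-2$ with probability greater than $\beta$, and

$$R(\eta,\beta)\ge\bar d-2s-2. \tag{15}$$

**Step 3: a small mean error.** Consider any $\theta$-stable selection, with likelihoods relative to a measure $\nu$. Draw $T$ uniformly from $(0,p(\Pi\mid X))$. Given $(\Pi,T)=(\pi,t)$, the data are uniform on $A=\{x:p(\pi\mid x)>t\}$. Call $A$ *small* if it contains at most $\alpha N/2$ edges.

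Put $V_{\pi,t}=\{v\in V:p(\pi\mid v)>te^{-\theta}\}$. By stability, this set contains every vertex in $A$ and both endpoints of every edge in $A$. If $A$ is small, its edges have at most $\alpha N$ endpoints, so property 1 gives $|A|\le3|V_{\pi,t}|$. Consequently,

$$\mathbb P[A\text{ is small}]\le\frac3{|\Omega|}\iint|V_{\pi,t}|\,dt\,\nu(d\pi)=\frac{3e^\theta N}{|\Omega|}\le\frac{6e^\theta}\Delta.$$

Since $S\le\rho(X)$, this event contributes at most $6e^\theta\bar d/\Delta+s$ to $\mathbb ES$.

If $A$ is not small, then $P(A)\ge\alpha/(2+\Delta)$. Cauchy–Schwarz bounds the conditional mean of $S$ by $s\sqrt{(2+\Delta)/\alpha}$. Taking $\theta=c\eta$ yields

$$B(c\eta)+r(\beta)\le\frac{6(2\Delta)^{c/2}}\Delta\,\bar d+C_\Delta,$$

where $C_\Delta$ does not depend on $N$. Since $c<2$, we can choose $\Delta$ so that $C$ times the coefficient of $\bar d$ is less than one. Letting $N\to\infty$ and comparing with (15) proves the theorem. □

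## B THE LIMIT OF THE ENVELOPE PROFILES

We prove Proposition 1. The inequality $\Theta^{\ell_m}(\eta_m)\ge B(\eta)$ always holds, so only the upper limit needs attention. We may assume $\ell_m\ge2$.

**Step 1: nearly optimal mixtures approach $P$.** By Lemma 4, choose a mixture $\mu_m=\sum_jp_jQ_j$ of laws in $\mathcal T_{\eta_m}$ such that $a_m=\sum_jp_jW_1(Q_j,P)$ satisfies

$$a_m-\ell_mW_1(\mu_m,P)\ge\Theta^{\ell_m}(\eta_m)-1/m\ge-1.$$

Since $a_m\le\mathbb E_{\mu_m}\rho\le\bar d+W_1(\mu_m,P)$, we get $W_1(\mu_m,P)\to0$. It suffices to show $\limsup a_m\le B(\eta)$. Pass to a subsequence attaining this upper limit.

**Step 2: a limiting transcript.** Fix $o\in\Omega$. Let $\mathcal G$ be the set of $\eta_1$-Lipschitz functions vanishing at $o$, which is compact and metrizable under pointwise convergence. Write $Q_j\propto e^{g_j}P$ with $g_j\in\mathcal G$, and define

$$\xi_m=\sum_j\frac{p_j}{\mathbb E_Pe^{g_j}}\,\delta_{g_j}.$$

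These measures have mass at most $1/\mathbb E_Pe^{-\eta_1d(o,X)}$. Along a further subsequence they converge weakly to a finite measure $\xi$. The sets $\{\operatorname{Lip}(g)\le\eta_m\}$ are closed and nested, so $\xi$ is carried by $\eta$-Lipschitz functions.

The density of $\mu_m$ is $\int e^{g(x)}\xi_m(dg)$. These densities are uniformly bounded on bounded sets and converge pointwise to the continuous function $w(x)=\int e^{g(x)}\xi(dg)$. For every Lipschitz $\chi$ with bounded support,

$$\mathbb E_P[\chi w]=\lim_m\mathbb E_{\mu_m}\chi=\mathbb E_P\chi.$$

Thus $w=1$ almost everywhere, and hence everywhere because $P$ has full support. It follows that $p(g\mid x)=e^{g(x)}$ is the likelihood, relative to $\xi$, of an $\eta$-stable transcript.

**Step 3: no drift is lost.** Let $H(g)=\sup_{f\in\mathcal F}\mathbb E_P[fe^g]$. This is well defined when $\mathbb E_P[\rho e^g]<\infty$, which holds almost everywhere for $\xi$ and for each $\xi_m$. We have $a_m=\int H\,d\xi_m$. By Step 2, $\int H\,d\xi\le B(\eta)$.

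Take a Lipschitz cutoff $0\le\chi\le1$ with bounded support, and put $H_\chi(g)=\sup_{f\in\mathcal F}\mathbb E_P[\chi fe^g]$. Then

$$|H_\chi(g)-H_\chi(g')|\le\mathbb E_P\big[\chi\rho\,|e^g-e^{g'}|\big],\qquad|H(g)-H_\chi(g)|\le\mathbb E_P[(1-\chi)\rho e^g].$$

The first inequality shows that $H_\chi$ is continuous on $\mathcal G$. The right side of the second integrates to $\mathbb E_{\mu_m}[(1-\chi)\rho]$ under $\xi_m$, and to $\mathbb E_P[(1-\chi)\rho]$ under $\xi$. The former converges to the latter because $(1-\chi)\rho$ is Lipschitz. Therefore

$$\lim_ma_m\le B(\eta)+2\,\mathbb E_P[(1-\chi)\rho].$$

Letting $\chi\uparrow1$ completes the proof. □

## C EXPONENTIAL MOMENTS AND THE TAIL EXPONENT

We prove Theorem 6.

**Part (a).** In a partial selection each $k_j$ is bounded, so the law proportional to $k_jP$ belongs to $\mathcal T_\eta$. Theorem 4 with $\ell=0$ and the bound $\sum_j\mathbb E_Pk_j\le1$ give $\Lambda_P\le\Psi_\eta^0$. Lemma 2 gives the lower bound on $\sup\mathbb Ee^{\lambda S}$.

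For the upper bound, approximate $\pi\mapsto f_\pi$ pointwise by finitely valued maps. Merging transcripts with the same value, and discarding null outputs, produces a partial selection. Fatou's lemma passes the bound to the limit.

**Part (b).** Multiplying likelihoods and adding statistics shows $\Lambda_P\ge\sum_i\Lambda_{P_i}$. For the reverse inequality it suffices to treat two factors, with $m=e^{\Lambda_{P_2}(\lambda)}$ finite.

Let $K$ be the set of positive linear functionals $\nu$ on the bounded real functions on $\Omega_2$ with $\nu(1)=1$. It is convex and weak-* compact. We claim that some $\nu\in K$ satisfies

$$\mathbb E_{P_2}[ke^{\lambda f}]\le m\,\nu(k) \tag{16}$$

for every bounded $\eta$-regular $k$ and every $P_2$-centered 1-Lipschitz $f$.

Consider a finite convex combination of these constraints and put $w=\sum_jp_jk_j$. The family $(p_jk_j/\sup w,\,f_j)$ is a partial selection. The combined left side is thus at most $m\sup w$. Since $K$ is compact and contains the point evaluations, some $\nu\in K$ has $\nu(w)=\sup w$. Lemma 1 proves the claim.

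Now let $(k_j,f_j)$ be a partial selection on $\Omega_1\times\Omega_2$. Define

$$\bar k_j(x_1)=\nu\big(k_j(x_1,\cdot)\big),\qquad\bar f_j(x_1)=\mathbb E_{P_2}f_j(x_1,\cdot).$$

By (16),

$$\mathbb E_{P_2}\big[k_j(x_1,\cdot)e^{\lambda f_j(x_1,\cdot)}\big]\le m\,\bar k_j(x_1)e^{\lambda\bar f_j(x_1)}.$$

In particular $\bar k_j>0$. Positivity and linearity of $\nu$ show that $\bar k_j$ is $\eta$-regular, hence measurable, and that $\sum_j\bar k_j\le1$. So $(\bar k_j,\bar f_j)$ is a partial selection on $\Omega_1$. Summing over $j$ and integrating over $x_1$ proves (b).

**Part (c).** The tail bound follows from (a), (b), and Markov's inequality. For the converse, take a supremum over partial selections on $n$ records and set

$$q_n(t)=\sup\sum_j\mathbb E_P\big[k_j\mathbf 1\{f_j\ge nt\}\big],\qquad J(t)=\limsup_n\Big(-\frac1n\log q_n(t)\Big).$$

By Lemma 2, it suffices to prove $J(t)\le I(t)$.

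The function $J$ is nonnegative, nondecreasing, and zero on $(-\infty,0]$. For $t_1<t_2$ and $0<a<1$, using separate partial selections on two blocks gives

$$q_n\big(at_1+(1-a)t_2\big)\ge q_{\lfloor an\rfloor}(t_1)\,q_{n-\lfloor an\rfloor}(t_2).$$

Hence $J$ is convex.

We use Cramér's theorem in the following form (Cerf & Petit, 2011). For i.i.d. real variables $Y_i$ and every $t\in\mathbb R$,

$$\lim_n-\frac1n\log\mathbb P\Big[\sum_{i\le n}Y_i\ge nt\Big]=\sup_{\lambda\ge0}\{\lambda t-\log\mathbb Ee^{\lambda Y_1}\}.$$

Fix a one-record partial selection and let $\psi(\lambda)=\log\sum_j\mathbb E_{P_1}[k_je^{\lambda f_j}]$. Extend $\psi$ and $\Lambda_{P_1}$ by $+\infty$ to negative arguments, and write $*$ for convex conjugation. The error of this partial selection has a subprobability law on $\mathbb R$. Its $n$-fold product has the $n$-fold convolution of that law. After normalizing the mass, Cramér's theorem gives $J\le\psi^*$.

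The function $\psi$ is proper, convex, and lower semicontinuous, so $J^*\ge\psi$. Taking the supremum over partial selections gives $J^*\ge\Lambda_{P_1}$, and hence $J^{**}\le I$.

If $I(t')<\infty$, then $t'$ lies in the closure of the half-line on which $J$ is finite. Every $t<t'$ is interior to that half-line. A convex function agrees with its biconjugate at such points, so $J(t)=J^{**}(t)\le I(t)$. □

## D EXTREMALITY OF LAPLACE NOISE

We prove Proposition 3. Let $u_t(x)=\mathbf 1\{x>t\}-P(X>t)$. For an output event $A$, write $\phi_A(x)=\mathbb P[\Pi\in A\mid X=x]$. The distribution-function formula for $W_1$ gives

$$\mathbb E\,W_1(Q_\Pi,P)=\int\mathbb E\big|\mathbb E[u_t(X)\mid\Pi]\big|\,dt=2\int\sup_A\mathbb E_P[u_t\phi_A]\,dt. \tag{17}$$

Thresholds outside the support contribute zero, as do events with $\phi_A$ identically zero or one. For any other event, both $\phi_A$ and $1-\phi_A$ are $\eta$-regular.

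The inverse Laplace distribution function is $G^{-1}(s)=\log(2s)$ for $s\le1/2$, and $-\log(2(1-s))$ for $s\ge1/2$. We claim that $G^{-1}\circ\phi_A$ is $\eta$-Lipschitz. For two points whose values lie on the same side of $1/2$, this is the regularity of $\phi_A$ or of $1-\phi_A$. Otherwise, split the segment between them at a point where $\phi_A=1/2$. Such a point exists because the support is an interval.

Fix $t$ in the support and choose $z$ with $G(\eta(t-z))=\phi_A(t)$. Then $\phi_A(x)\le G(\eta(x-z))$ for $x>t$, and the reverse inequality holds for $x\le t$. These inequalities match the sign of $u_t$, so

$$\mathbb E_P[u_t\phi_A]\le\mathbb E\big[u_t(X)\,G(\eta(X-z))\big].$$

Finally, $G(\eta(x-z))=\mathbb P[x+W/\eta>z]$. The $\eta$-stable transcript $X+W/\eta$ therefore maximizes the integrand of (17) at every $t$.

For product data with independent noise, the posterior is a product law and its Wasserstein distance from $P$ adds over coordinates. Theorem 5 completes the proof. □

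## E COMPARISON WITH PRIOR WORK

**Posterior drift profiles.** PDP is the closest work. We take from it the setting, the idea of integrating drift along tilts, and the conditional-score argument for products. Its concentration and tensorization theorems are the case $\ell=0$ of Theorems 4 and 5. Its profile remains the right quantity when one constant must bound the drift of every tilt. Our results determine the error of actual procedures and supply matching lower bounds. We do not treat its extensions to approximate privacy or one-sided certificates.

**From expectations to tails.** Bassily et al. (2016) and Steinke & Ullman (2017) obtain tail bounds by applying the exponential mechanism of McSherry & Talwar (2007) to many independent datasets. Nissim & Stemmer (2019) extend this approach to functions of high sensitivity. These arguments need an expectation bound on the enlarged collection of datasets, which they derive from independence of the records. Theorem 1 uses the same exponential reweighting on a single dataset, so it needs only the profile of the original law.

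Renormalization also doubles the privacy parameter in private selection, where Liu & Talwar (2019) prove the loss necessary for that task. Theorem 3 concerns a different question, the comparison between tail error and worst-case mean error under a fixed law.

**Unbounded and dependent data.** Typical stability (Bassily & Freund, 2016) handles concentrated queries through a different stability notion. Kontorovich et al. (2022) treat bounded statistical queries with an additive dependence penalty. Shenfeld & Ligett (2023) obtain variance-dependent guarantees for noise addition, including for sub-Gaussian queries. Max-information bounds for private algorithms (Rogers et al., 2016; Lampert et al., 2026) multiply the probability of a bad event by an exponential information factor, which is costly under polynomial tails. These works give sufficient conditions for generalization. We know of no earlier two-sided description such as (2) that holds for every metric data law.

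**Information bounds.** Russo & Zou (2016) bound selection bias by mutual information under exponential tail conditions. For arbitrary heavy-tailed statistics this fails, and other information measures are needed (Jiao et al., 2017; Zhang et al., 2026). Proposition 4 is consistent with that failure because $r(\beta)$ controls the whole Lipschitz class, which is closed under maxima. The random offsets in Lemma 3 are the Gumbel representation of a soft maximum (Hazan & Jaakkola, 2012). Li & El Gamal (2018) combine related exponential races with prefix codes for channel simulation.

**Duality and extremal mechanisms.** Envelopes are analogues of price functions in Bayesian persuasion (Dworczak & Kolotilin, 2019). Here posteriors are restricted to regular tilts, and the price has a Lipschitz bound that lets it serve as a concentration threshold. Proposition 3 is in the line of universal optimality results for geometric and Laplace noise (Ghosh et al., 2009; Fernandes et al., 2021). Its single-crossing comparison follows the logic of optimal private tests (Awan & Slavković, 2018).

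**Exact exponents.** At $\eta=0$, Theorem 6 recovers the exponent of Alon et al. (1998), which was extended to general spaces by Gozlan & Léonard (2007) and Yu (2022). For membership guesses and statistical queries under ordinary differential privacy, Steinke et al. (2023) give comparisons with randomized response. Theorem 6 identifies the exponent for each individual law and metric, over all Lipschitz statistics and all stable selections.
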